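# How many modes does the regret of UCB have? One, K, or a number linear in the horizon in Gaussian bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the modes of the cumulative regret of the upper confidence bound (UCB) algorithm with bonus $c\sqrt{\log t/n}$, $c>0$. The bandit has $K$ Gaussian arms with distinct means and a common variance $\gamma$, and the number of pulls $N$ tends to infinity. A path-integral study by Li and Yeung described the small-noise rate function as consisting of $K$ convex pieces. We prove that the exact rate function has at least $(K-1-o(1))N$ convex pieces, and we find an explicit critical exploration strength $c_*$. Below $c_*$, the number of local minima is asymptotic to an explicit multiple of $N$. Above $c_*$, there is a single local minimum for a set of horizons of density one. When $s=\gamma N$ is held fixed, we express the limiting number of modes per pull through a theta function. For $c>c_*$ and small $s$, the regret density has one mode for a set of horizons of density one. For every $c$ and large $s$, it has exactly $K$ modes at all large horizons. Finally, at fixed $\gamma$ we exhibit $K$ Gaussian peaks and determine their weights, and the regret tail between them, up to a factor $1+o(1)$.

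> A learner who is misled by a first impression may stay with an inferior option for a long time. It is tempting to conclude that the distribution of its losses has one peak for each option. We examine this picture for a standard learning rule with weak Gaussian noise and a long horizon. The picture is correct when the noise accumulated over the game is large. When it is small, the distribution can instead be a comb with as many teeth, in order of magnitude, as there are decisions. It can also have a single peak. The strength of exploration decides between these two outcomes.

## I. Introduction

In the multi-armed bandit (MAB) model, a player repeatedly chooses among $K$ arms with unknown mean rewards. The classical theory concerns the expected regret, which grows logarithmically under well-tuned UCB algorithms [1,2]. The distribution of the regret is much less regular than its mean suggests. Audibert, Munos and Szepesvári [3] observed that a poor start of the best arm can produce a second mode far from the first; see also Ref. [4].

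Fan and Glynn [5] identified the polynomial exponents of the regret tail, and Panda and Agrawal [6] extended such results to nonparametric reward classes. These exponents determine probabilities up to a factor $N^{o(1)}$, where $N$ is the number of pulls. Other works treat the trade-off between mean and tail [7] and the typical behavior of UCB [8,9].

Li and Yeung [10] studied the shape of the whole distribution through a path integral in the small-noise limit. They solved the saddle-point equations numerically at a short horizon and a large finite inverse temperature. They found a non-convex action, stated that it has $K$ convex pieces in general, and interpreted this as multimodality. They left longer horizons open.

We ask how many modes there actually are, and whether the non-convexity of the action accounts for them. To our knowledge, this has not been addressed before. Tail exponents cannot answer it, because modes depend on the ratios between the probabilities of neighboring outcomes. We compute these ratios for Gaussian arms with distinct means and a common variance $\gamma$, as $N\to\infty$. There are three results.

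1. The small-noise rate function has order $N$ convex pieces for every exploration parameter $c>0$. Its number of local minima drops from order $N$ to a bounded number at an explicit value $c_*$ (Theorem 1).
2. The relevant noise parameter is $s=\gamma N$. At fixed $s$ we find the limiting number of modes per pull. We also find a regime with exactly $K$ modes, and a regime with one mode for almost all horizons (Theorem 2).
3. At fixed $\gamma$ there are at least $K$ modes. We obtain asymptotic equivalents for their weights and for the tail between them (Theorem 3). For this algorithm and reward family, this sharpens logarithmic asymptotics of the type given in Refs. [5,6].

In particular, above $c_*$ the rate function has no local minimum at the secondary peaks, although they are present at every fixed noise level once $N$ is large.

## II. The Model

### A. Problem formulation

There are $K\ge2$ arms with means $\mu_1>\dots>\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and $\delta_k=\mu_{k-1}-\mu_k$. The $m$th pull of arm $i$ returns $\mu_i+\xi_{i,m}$. The entries of the *table* $\xi=(\xi_{i,m})_{i\le K,\,m\le N}$ are independent $\mathcal N(0,\gamma)$ variables. We write
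$$x_i=\mu_i+\xi_{i,1},\qquad V_{i,m}=m^{-1/2}(\xi_{i,1}+\dots+\xi_{i,m}).$$

Each arm is first pulled once, and $T$ decisions follow, so $N=T+K$. Let $n_i(t)$ be the number of pulls of arm $i$ among the first $t$ pulls, and let $n_i=n_i(N)$. The regret $R$ is $N\mu_1$ minus the total reward, and the pseudo-regret is $Y=\sum_i\Delta_in_i$. A *mode* is a local maximum of the density $f$ of $R$.

### B. UCB algorithm

Fix $c>0$ and put $b_t=c\sqrt{\log t}$. At time $t\ge K$, the algorithm chooses for pull $t+1$ an arm with the largest index
$$B_i(t)=\mu_i+\frac{V_{i,n_i(t)}+b_t}{\sqrt{n_i(t)}}.\tag{1}$$
This is the zero-temperature model of Ref. [10] with equal variances. Ties have probability zero. If arm $i$ is chosen at time $t$ with $n_i(t)=p$, and $n_j(t)=m$, then
$$-V_{j,m}\ \ge\ b_t+\sqrt m\,\Big[\mu_j-\mu_i-\frac{b_t+V_{i,p}}{\sqrt p}\Big].\tag{2}$$

### C. Conventions

We write $L=\log N$ and $s=\gamma N$. The function $\varphi_s$ is the $\mathcal N(0,s)$ density, and $\Phi$ is the standard normal distribution function. The symbol $\tilde O$ hides powers of $L$, and $\kappa$ denotes positive constants that may change from line to line.

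The parameters $K,\mu,c$ are fixed and $N$ is large. Except in Sec. III A, Sec. IV C and Appendix C, we assume $0<s\le S$ for an arbitrary fixed $S$. **All estimates are uniform in this range of $s$**, so we may let $\gamma\to0$ at a fixed large $N$.

## III. Large-deviation Analysis

### A. Separating the actions from the noise

The first step is an instance of the orthogonality used by Chen and Andrews [11] for location-invariant experiments.

**Lemma 1.** *For every $\gamma>0$ and $N$, we have $f(r)=\mathbb E\,\varphi_s(r-Y)$.*

*Proof.* The noises $\epsilon_1,\dots,\epsilon_N$ of the successive pulls are independent $\mathcal N(0,\gamma)$ variables, and $R=Y-\sum_t\epsilon_t$. Adding a constant to all $\epsilon_t$ shifts all indices equally, so by induction it changes no action. Hence $Y$ is a function of the centered vector $(\epsilon_t-\bar\epsilon)_t$, which is independent of $\sum_t\epsilon_t$. ∎

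Define
$$F(r)=-\gamma\log\mathbb E\,e^{-(r-Y)^2/2s}.$$
The modes of $f$ are the local minima of $F$. Let $\mathbb P_r$ be the law of the table reweighted by $e^{-(r-Y)^2/2s}$. Differentiation gives Tweedie's formulas [12],
$$NF'(r)=r-\mathbb E_rY,\qquad NF''(r)=1-\mathrm{Var}_r(Y)/s.\tag{3}$$

Up to a null set, each action sequence is produced by an open polyhedron of vectors $\epsilon$. Its probability decays at the rate $\inf\frac12\|\epsilon\|^2$ over that polyhedron. Therefore $J(y)=-\lim_{\gamma\to0}\gamma\log\mathbb P(Y=y)$ exists, and locally uniformly in $r$,
$$I(r):=-\lim_{\gamma\to0}\gamma\log f(r)=\lim_{\gamma\to0}F(r)=\min_y\Big[J(y)+\frac{(r-y)^2}{2N}\Big].\tag{4}$$

This is the rate function considered in Ref. [10]. It is the lower envelope of finitely many parabolas of equal curvature, and every change of parabola is a concave kink. At a local minimum, exactly one parabola is active and the minimum is its vertex. Each local minimum attracts a mode of $f$ as $\gamma\to0$.

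### B. Dominant trajectories

Put
$$H(t)=b_t(1-t^{-1/2}),\qquad y_k(\tau)=N\Delta_{k-1}+\delta_k\tau.$$
The function $H$ is increasing for $t>1$, and $H'(t)\sim c^2/(2tb_t)$. We use the zones
$$\mathcal A_1=[0,L^6],\qquad \mathcal A_k=[\,y_k(N/L^4),\ N\Delta_k+L^6\,]\quad(2\le k\le K).$$
For $r\in\mathcal A_k$ with $k\ge2$, let $\tau_r=\min\{N,(r-N\Delta_{k-1})/\delta_k\}$. For $k=1$, let $\tau_r=N$.

Fix $k$ and write $g_j=\mu_j-\mu_k$ for $j<k$. The *wake-up time* $\theta$ is the first time at which an arm $j<k$ is chosen for its second pull. We set $\theta=N$ if this never happens. A trajectory has *type* $(\mathbf n,w,j)$ if

- $\theta=N-w$;
- the last $w$ pulls all go to the arm $j<k$;
- the arms worse than $k$ have counts $\mathbf n=(n_l)_{l>k}$.

The label $j$ is dropped when $w=0$. The pseudo-regret of a type is
$$Y=y_{\mathbf n}-wg_j,\qquad y_{\mathbf n}=N\Delta_k-\sum_{i<k}g_i+\sum_{l>k}n_l(\mu_k-\mu_l).\tag{5}$$

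As in the analysis of typical behavior [8,9], the counts of the worse arms are found by equating indices. Let
$$v_l(m,t)=\sqrt m\,\big(\mu_k-\mu_l+b_t/\sqrt t\big)-b_t,$$
and let $\mathcal C_r$ be the set of $\mathbf n$ satisfying
$$v_l(n_l-1,\tau_r)\le N^{-0.45},\qquad v_l(n_l,\tau_r)\ge-N^{-0.45}\qquad(l>k).\tag{6}$$
These conditions force $n_l\asymp L$, and there $v_l$ increases in $m$ by steps of order $L^{-1/2}$. So each $n_l$ has one possible value or two consecutive ones. The numbers $y_{\mathbf n}$ with $\mathbf n\in\mathcal C_r$ equal $N\Delta_k+O(L)$ and differ by at most $\Lambda:=K\Delta_K$.

Let $\mathcal W_r$ be the set of types with
$$\mathbf n\in\mathcal C_r,\qquad |N-w-\tau_r|\le N^{1/4},\qquad |Y-r|\le N^{1/5}.$$
This set does not depend on $\gamma$.

**Proposition 1.**

*(a) We have $F'(r)\le-\kappa/N$ for $r\le0$, and $F'(r)\ge\kappa/N$ for positive $r$ outside the zones.*

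*(b) For $r\in\mathcal A_k$ with $k\ge2$, we have $F(r)=\frac12\sum_{j<k}(g_j+H(\tau_r))^2+\tilde O(1/N)$.*

*(c) For each $k$ there is an event $\mathcal G$ with the following property. If $r,r'\in\mathcal A_k$ and $|r-r'|\le L$, then with $\mathbb P_{r'}$-probability at least $1-e^{-L^2/2s}$, the event $\mathcal G$ occurs and the trajectory has a type in $\mathcal W_r$.*

For $r\in\mathcal A_k$ with $k\ge2$, define
$$u=\frac{\tau_r}N,\qquad u_k=\frac{(k-1)c^2}{\delta_k^2},\qquad h=\frac{(k-1)c^2}{2\gamma\tau_r}=\frac{\delta_k^2}{2s}\,\frac{u_k}{u}.\tag{7}$$

**Proposition 2.** *For $r\in\mathcal A_k$ with $k\ge2$, there are positive numbers $a_{\mathbf n}$ and $q_w$ such that, uniformly in $r$ and over $\mathcal W_r$, we have $q_{w+1}/q_w=e^{(1+o(1))h}$ and*
$$\mathbb P\big(\mathcal G,\ \text{type }(\mathbf n,w,j)\big)=a_{\mathbf n}\,q_w\,e^{o(h)}\times\begin{cases}1,&w=0,\\ \dfrac{1-e^{-h}}{k-1},&w\ge1.\end{cases}\tag{8}$$

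The proofs are in Appendices A and B. Equation (8) says that a wake-up occurs with probability about $1-e^{-h}$ per step, and that the $k-1$ better arms are about equally likely to be the one that wakes.

Call $r\in\mathcal A_k$, $k\ge2$, *generic* if $\mathcal C_r$ has one element and $r\le N\Delta_k-N^{1/3}$. In that case $\mathcal W_r$ contains only types with $j=k-1$, and their values lie on a lattice of spacing $\delta_k$.

Two elements of $\mathcal C_r$ require $|v_l(m,\tau_r)|\le N^{-0.45}$ for some $l$ and some $m\asymp L$. Since $-\partial_tv_l\asymp1/(t\sqrt L)$, the non-generic points form $O(L)$ intervals of total length $\tilde O(N^{0.55})$.

Call the horizon $N$ *generic* if $\mathcal C_r$ has one element for $k=1$. By the same estimate, only $\tilde O(M^{0.55})$ horizons in $[M,2M]$ are non-generic. Thus generic horizons have density one.

### C. A criterion for the absence of modes

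**Lemma 2.** *For $0<\varepsilon\le1$ there is a number $h_\varepsilon$, depending only on $\varepsilon$ and $K$, such that the following holds for large $N$. If $r\in\mathcal A_k$ with $k\ge2$, $u\le u_k/(1+\varepsilon)$ and $h\ge h_\varepsilon$, then $NF'(r)\ge\varepsilon\delta_k/8$.*

*Proof.* Write $\delta=\delta_k$. Call a type in $\mathcal W_r$ *high* if $Y\ge r-\varepsilon\delta/4$. Map a high type $(\mathbf n,w,j)$ to $(\mathbf n,w',k-1)$, where $w'=\lfloor wg_j/\delta\rfloor+1\ge w+1$. The map is at most $K$-to-one, and its image lies in $\mathcal W_r$. The new value $Y'$ satisfies $0<Y-Y'\le\delta$, so
$$\frac{(Y'-r)^2-(Y-r)^2}{2s}\le\Big(1+\frac\varepsilon2\Big)\frac{\delta^2}{2s}\le\Big(1-\frac\varepsilon4\Big)h.$$
By Eq. (8), for $h\ge1$ the map multiplies the $\mathbb P_r$-weight of a type, intersected with $\mathcal G$, by at least $e^{\varepsilon h/5}/(2K)$.

Put $\zeta=2K^2e^{-\varepsilon h/5}$. The types that stop being high after exactly $m$ iterations have total weight at most $\zeta^m$, and they satisfy $Y-r\le m\delta$. Proposition 1(c) now gives
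$$\mathbb E_rY-r\le-\frac{\varepsilon\delta}4+\delta\sum_{m\ge1}(m+1)\zeta^m+o(1).$$
Choose $h_\varepsilon$ large and use Eq. (3). ∎

## IV. Results

### A. The rate function

Define
$$c_*=\max_{2\le k\le K}\frac{\mu_{k-1}-\mu_k}{\sqrt{k-1}}.$$
Thus $c>c_*$ exactly when every $u_k$ exceeds one.

**Theorem 1.** *As $N\to\infty$, the rate function (4) has the following properties.*

*(i) For $2\le k\le K$ and fixed $u\in(0,1]$,*
$$I\big(y_k(uN)\big)=\frac12\sum_{j<k}\big(\mu_j-\mu_k+H(uN)\big)^2+\tilde O(1/N).$$

*(ii) It has at least $(K-1-o(1))N$ concave kinks, so it cannot be divided into fewer convex pieces.*

*(iii) Its number of local minima is*
$$N\sum_{k=2}^K\Big(1-\frac{(k-1)c^2}{(\mu_{k-1}-\mu_k)^2}\Big)_++o(N).\tag{9}$$

*(iv) If $c>c_*$ and $N$ is large, it has at most $2^{K-1}$ local minima, all in an interval of length $\Lambda$. If $N$ is also generic, it has exactly one.*

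*Proof.* Part (i) follows by letting $\gamma\to0$ in Proposition 1(b).

Fix small $\varepsilon,\varepsilon'>0$. Let $r\in\mathcal A_k$ be generic with $u\ge\varepsilon$, and write $\delta=\delta_k$. By Eq. (8), the $\mathbb P_r$-weights of the lattice values $y+m\delta$ and $y$ have ratio
$$\exp\Big\{-\frac{\delta^2}{2s}\big[m^2-2mx+o(|m|)\big]\Big\},\qquad x=\frac{r-y}\delta-\frac{u_k}{2u}.$$
If $|x|\le\frac12-\varepsilon'$, the bracket is at least $\varepsilon'm^2$. Then $\mathbb P_r(Y=y)\to1$ as $\gamma\to0$, so the parabola with vertex $y$ is active at $r$.

Consequently, each lattice point with $u\ge2\varepsilon$ contributes its own parabola to $I$, apart from $o(N)$ points near the non-generic set. This proves (ii). If $u\ge u_k+\varepsilon$ and $\varepsilon'$ is small enough, the active interval contains $y$ in its interior, so $y$ is a local minimum. This proves the lower bound in (iii).

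For the upper bound, Proposition 1(a) and Lemma 2 pass to the limit $\gamma\to0$. They show that $I$ is strictly monotone outside the zones and wherever $u\le u_k/(1+\varepsilon)$. At a local minimum $r$ inside a zone, we have $\mathbb P_r(Y=r)\to1$, so $r$ is the value of a type in $\mathcal W_r$.

On generic intervals these values have spacing $\delta_k$. Elsewhere there are $\tilde O(1)$ of them per unit length, and hence $o(N)$ in total. In $\mathcal A_1$ they are the at most $2^{K-1}$ numbers $y_{\mathbf n}$ with $\mathbf n\in\mathcal C_r$. This proves (iii). If $c>c_*$, Lemma 2 covers every zone with $k\ge2$, which proves (iv). ∎

The expression in (i) equals a term independent of $u$, plus $\frac12(k-1)c^2\log u+o(1)$. On the macroscopic scale, the rate function between consecutive gaps is therefore a concave arc.

The threshold has a simple interpretation. Delaying the wake-up by one step adds $\delta_k$ to the regret at cost $(k-1)c^2/(2\tau)$. Adding the same regret by lowering all rewards equally costs $\delta_k^2/(2N)$. Local minima occur where the first cost is the smaller.

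For the means $1,2,3$ used in Ref. [10], we get $c_*=1$, and at $c=0.4$ there are $(1.52+o(1))N$ local minima. The curves in Ref. [10] were computed at finite temperature with real-valued pull counts. Our theorem concerns the exact zero-temperature limit at long horizons, and does not assess their numerical accuracy at $T=20$.

### B. Effect of the accumulated noise

For $\nu>0$, let
$$\Theta_\nu(x)=\sum_{m\in\mathbb Z}e^{-(x-m)^2/2\nu},\qquad \psi(\nu)=2\nu\max_x\,(\log\Theta_\nu)'(x).$$
The quantity $x+\nu(\log\Theta_\nu)'(x)$ is the mean of $m$ under these weights. It increases with $x$ and equals $x$ at integers and half-integers. Away from half-integers, it tends to the nearest integer as $\nu\to0$. Hence $0<\psi\le1$ and $\psi(0^+)=1$. Poisson summation gives $\psi(\nu)\sim8\pi\nu e^{-2\pi^2\nu}$ as $\nu\to\infty$.

**Theorem 2.** *Fix $s>0$, set $\gamma=s/N$, and let $M_N$ be the number of modes of the regret density.*

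*(i) For every $c>0$,*
$$\lim_{N\to\infty}\frac{M_N}N=\sum_{k=2}^K\Big(1-\frac{(k-1)c^2}{\delta_k^2\,\psi(s/\delta_k^2)}\Big)_+.\tag{10}$$

*(ii) If $c>c_*$, there is $s_0=s_0(\mu,c)>0$ such that, for each $s\le s_0$, we have $M_N=1$ for all large generic $N$.*

*(iii) For every $c>0$, there is $s_1=s_1(\mu,c)$ such that, for each $s\ge s_1$, we have $M_N=K$ for all large $N$. The modes lie at $N\Delta_k+O(\log N)$, $1\le k\le K$.*

*Proof.* By Proposition 1(a), all modes lie in the zones.

*Step 1: the central zone.* On $\mathcal A_1$, Proposition 1(c) gives $\mathrm{Var}_rY\le\Lambda^2+o(1)$. For generic $N$ it gives $\mathrm{Var}_rY=o(1)$. By Eq. (3), $F$ is strictly convex on $\mathcal A_1$ if $s>\Lambda^2$ or if $N$ is generic. In either case this zone contains exactly one mode, located at $r=\mathbb E_rY=O(L)$.

Since $h\ge c^2/(2s)$, Lemma 2 excludes all other modes when $c>c_*$ and $s$ is small. This proves (ii). For any fixed $s$, the lemma also excludes modes with $u\le\varepsilon_0$, for some $\varepsilon_0>0$.

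*Step 2: local profiles.* Take $r_N\in\mathcal A_k$ with $k\ge2$ and $u\ge\varepsilon_0$, and pick $\mathbf n\in\mathcal C_{r_N}$. Pass to a subsequence along which $u$ converges and $r_N-y_{\mathbf n}$ converges in $[-\infty,\infty]$. If the latter limit is $+\infty$, then $f'<0$ near $r_N$ by Proposition 1(c).

Otherwise, apply Lemma 1, Proposition 1(c) and Eq. (8). The bounds $e^{h/2}\le q_{w+1}/q_w\le e^{2h}$ and the Gaussian kernel justify dominated convergence. Along a further subsequence, a constant multiple of $z\mapsto f(r_N+z)$ converges locally uniformly. There are two cases.

If $r_N-y_{\mathbf n}$ stays bounded, then $u\to1$. The limit is a convex combination of translates, at mutual distances at most $\Lambda$, of
$$p_{\rm edge}(z)=\varphi_s(z)+\frac{1-e^{-h}}{k-1}\sum_{j<k}\sum_{w\ge1}e^{hw}\varphi_s(z+wg_j).\tag{11}$$

If $r_N-y_{\mathbf n}\to-\infty$, center $w$ at $\lfloor(y_{\mathbf n}-r_N)/\delta_k\rfloor$. The terms with $j<k-1$ vanish because $g_j>\delta_k$. The limit is a positive combination of translates of
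$$p_{\rm bulk}(z)=\sum_{m\in\mathbb Z}e^{-hm}\varphi_s(z-m\delta_k)\ \propto\ e^{-hz/\delta_k}\,\Theta_\nu(z/\delta_k-h\nu),\qquad\nu=s/\delta_k^2.\tag{12}$$
For generic $r_N$, only one translate occurs.

Since $|f(r+\mathrm iy)|\le e^{y^2/2s}f(r)$, Vitali's theorem extends the convergence to complex $z$, and hence to all derivatives. The limits are nonconstant entire functions. Hurwitz's theorem then shows that $f$ has $O(1)$ critical points per unit length, uniformly over $u\ge\varepsilon_0$. The same holds in $\mathcal A_1$, where the critical points stay within bounded distance of $y_{\mathbf n}$ and the limits are finite Gaussian mixtures.

*Step 3: proof of (i).* The critical points of $p_{\rm bulk}$ solve
$$2\nu(\log\Theta_\nu)'=2\nu h=u_k/u.$$
Up to a constant factor and an affine change of variable, $\Theta_\nu$ is Jacobi's theta function. The second logarithmic derivative of that function is $\mathrm{dn}^2$ minus a constant [13], and $\mathrm{dn}^2$ is strictly monotone on each half-period. So $(\log\Theta_\nu)'$ has exactly two critical points per period, a positive maximum and a negative minimum.

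If $u>u_k/\psi(\nu)$, the profile therefore has exactly two critical points per period. Both are nondegenerate, and one is a maximum. If $u<u_k/\psi(\nu)$, its derivative is everywhere negative.

By Step 2, on generic intervals with $u\ge u_k/\psi+\varepsilon$ the modes of $f$ occur with spacing $\delta_k+o(1)$. On generic intervals with $u\le u_k/\psi-\varepsilon$ there are none. The remaining intervals contain $O(\varepsilon N)+o(N)$ modes. Letting $\varepsilon\to0$ gives Eq. (10).

*Step 4: proof of (iii).* Take $s>\Lambda^2$ so large that $\psi(s/\delta_k^2)<u_k$ for all $k$. Every bulk limit then has a strictly negative derivative. So the modes in $\mathcal A_k$ stay within bounded distance of $y_{\mathbf n}$, and only the edge profile matters. We analyze it as $s\to\infty$, with $h\asymp1/s$ and with constants independent of $s$.

Write $p_{\rm edge}=\varphi_s+p_1-p_2$. Here $p_1$ is the second term of Eq. (11) with $w$ summed over all of $\mathbb Z$, and $p_2$ is the part with $w\le0$. By Poisson summation,
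$$\sum_{w\in\mathbb Z}e^{hw}\varphi_s(z+wg)=g^{-1}e^{-hz/g+h^2s/2g^2}\,(1+\pi_g(z)),$$
where $\pi_g,\pi_g',\pi_g''=O(e^{-\kappa s})$. Hence $p_1''>0$ everywhere, and $p_1^{(i)}=O(s^{-1-i})$ for $|z|\le3\sqrt s$ and $i\le2$.

For $z\le2\Lambda$ and $t\ge0$, we have $\varphi_s(z-t)=O(\varphi_s(z)e^{-t^2/4s})$. Summing over $t=|w|g_j$ gives
$$|p_2^{(i)}(z)|=O(s^{-1/2})\;s^{-i/2}\,(1+|z|/\sqrt s)^i\,\varphi_s(z),\qquad i\le2.$$

Compare these bounds with $\varphi_s'=-z\varphi_s/s$ and $\varphi_s''=(z^2/s-1)\varphi_s/s$. For large $s$, every convex combination $p$ of translates of $p_{\rm edge}$ by at most $\Lambda$ satisfies

- $p''>0$ on $(-\infty,-2\sqrt s\,]$;
- $p'>0$ on $[-2\sqrt s,-\sqrt s/2]$;
- $p''<0$ on $[-\sqrt s/2,\Lambda]$;
- $p'<0$ on $[\Lambda,\infty)$, because no Gaussian center exceeds $\Lambda$.

These strict signs persist on compact sets under the convergence in Step 2. So each $\mathcal A_k$ with $k\ge2$ contains exactly one mode for large $N$. Together with Step 1, this gives $M_N=K$. ∎

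Equation (11) explains the secondary peaks. For large $s$, a wake-up at any given late step is less likely than no wake-up by a factor of order $1/s$. Gaussian smoothing lowers the height of the no-wake-up contribution only by a factor of order $1/\sqrt s$, so it stands above the background. The peak comes from the prefactor $1-e^{-h}$, which the rate function discards.

### C. Exact asymptotics at fixed noise

Let
$$W_k=\prod_{j<k}\Phi\Big(-\frac{\mu_j-\mu_k+c\sqrt{\log N}}{\sqrt\gamma}\Big),\qquad W_1=1.$$

**Theorem 3.** *Fix $\gamma>0$ and $c>0$, and let $N\to\infty$. For $2\le k\le K$ and $\Delta_{k-1}<x<\Delta_k$,*
$$\mathbb P(R>xN)\sim\frac{W_k}{k-1}\sum_{j<k}\Big(\frac{\Delta_k-\Delta_j}{x-\Delta_j}\Big)^{(k-1)c^2/(2\gamma)}.\tag{13}$$
*For $1\le k\le K$,*
$$\frac{\sqrt N}{W_k}\,f\big(N\Delta_k+z\sqrt N\big)\to\varphi_\gamma(z),\tag{14}$$
*locally uniformly in $z$, together with all derivatives. In particular, $f$ has at least $K$ modes for large $N$.*

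The proof is in Appendix C. For two arms with gap $\Delta$ and $0<x<\Delta$, Eq. (13) reads
$$\mathbb P(R>xN)\sim\frac{\sqrt\gamma}{c\sqrt{2\pi\log N}}\Big(\frac{\Delta}{xN}\Big)^{c^2/(2\gamma)}\exp\Big(-\frac{c\Delta\sqrt{\log N}}\gamma-\frac{\Delta^2}{2\gamma}\Big).$$

## V. Conclusion

For UCB on Gaussian arms with distinct means and equal variances, the number of modes at long horizons depends on both exploration and accumulated noise. When $\gamma N$ is a small constant, weak exploration produces a comb. Strong exploration then produces a single mode for almost all horizons. When $\gamma N$ is a large constant, there is exactly one mode per arm. The rate function is non-convex for every $c>0$, so non-convexity alone does not decide multimodality.

Some cases remain open. At intermediate $s$ where Eq. (10) vanishes, we show only that the number of modes is $o(N)$. At fixed $\gamma$, we do not exclude further small ripples between the $K$ peaks. Unequal variances would need a substitute for Lemma 1.

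## Appendix A: Localization of the Dominant Trajectories

For an interval $A\subset\{1,\dots,N\}$, put $\xi_i(A)=|A|^{-1/2}\sum_{m\in A}\xi_{i,m}$, with $\xi_i(\emptyset)=0$. Define the energy
$$\mathcal E=\frac12\sum_i\ \max_{A\cap A'=\emptyset}\big[\xi_i(A)^2+\xi_i(A')^2\big].$$
Given $k$, let $\rho$ be the largest $|\xi_i(A)|$ over all arms and intervals, where we require $1\notin A$ if $i<k$. Then
$$\mathcal E\ge\tfrac12\sum_{j<k}\xi_{j,1}^2+\tfrac12\rho^2.\tag{A1}$$
If $\rho\le b_K$, then Eq. (1) gives, at all times,
$$B_k(t)\ge\mu_k+\frac{b_t-\rho}{\sqrt t}\ge\mu_k,\qquad\text{and hence }n_l=O(L)\text{ for }l>k.\tag{A2}$$

For $0\le r\le N\Delta_K+L^6$, call a table *admissible* if
$$\mathcal E+\frac{(r-Y)^2}{2N}\le F(r)+\frac{L^2}N.$$
The variable $2\mathcal E/\gamma$ is a maximum of at most $N^{4K}$ chi-square variables, each with at most $2K$ degrees of freedom. Chernoff's bound gives $\mathbb P(\mathcal E>x)\le N^{6K}e^{-(1-N^{-2})x/\gamma}$. Apply this for each of the at most $N^K$ values of $Y$, and use $F=O(N)$. We obtain
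$$\mathbb P_r(\text{not admissible})\le N^{7K}e^{-(L^2-O(1))/s}\le e^{-L^2/2s}.\tag{A3}$$

For $k\ge2$ and $L^4\le\tau\le N$, put $M=\max(N-\tau,N/2)$ and $G=b_N(1-M^{-1/2})$. Define
$$D_{k-1}=\delta_k+H(\tau),\qquad D_j=\mu_j-\mu_{k-1}+\max(D_{k-1},G)\quad(j<k-1),$$
$$C_k(\tau)=\tfrac12\sum_{j<k}D_j^2.$$
The $D_j$ are the deficits in the first rewards that keep arm $k-1$ unplayed until time $\tau$, and the better arms unplayed until the end. The function $C_k$ is continuous and piecewise smooth, with $C_k'(\tau)\asymp1/\tau$; the variation of $G$ contributes only $O(LN^{-3/2})$. For $\tau\ge N/L^5$, we have $D_j=g_j+H(\tau)$ for all $j<k$.

**Lemma 3.** *For every $r$ and $L^4\le\tau\le N$, there is $y'=y_k(\tau)+O(L^2)$ such that*
$$F(r)\le C_k(\tau)+\frac{(r-y')^2}{2N}+O(L^2/\tau).$$

*Proof.* Consider the event on which

- $\rho\le L/\sqrt N$;
- $-\xi_{k-1,1}-D_{k-1}\in[0,1/N]$;
- $-\xi_{j,1}-D_j-L^{3/2}/N\in[0,1/N]$ for all $j<k-1$.

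These conditions are independent, and the first has probability at least $1/2$. So the event has probability at least $\exp\{-[C_k(\tau)+O(L^2/N)]/\gamma\}$. It suffices to show that it implies $Y=y_k(\tau)+O(L^2)$.

Since $x_j<x_{k-1}$ for $j<k-1$, only arm $k-1$ can wake first. Before the wake-up, Eq. (A2) gives
$$B_{k-1}(t)-B_k(t)\le H(t)-H(\tau)+\rho/\sqrt t,$$
which is negative for $t\le\tau-L^2$. For $\tau+L^2/2\le t\le\tau+L^2$, we have $n_k(t)=t-O(L)$. The same difference is then $H(t)-H(\tau)-O(L/\tau)>0$. The worse arms take only $O(L)$ pulls, so $|\theta-\tau|\le L^2$.

After the wake-up, let $m\ge2$ be the count of arm $k-1$, so that $m\le M+O(L^2)$. Then
$$B_{k-1}(t)-\mu_{k-1}\ \ge\ \frac{b_t-\rho}{\sqrt m}-\frac{b_t+O(1)}m\ \ge\ \frac{b_t}{\sqrt M}-O(L/N).\tag{A4}$$
The last inequality is immediate for $m>N/100$. For smaller $m$, the middle expression is at least $b_t/(4\sqrt m)\ge b_t/\sqrt M$.

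Meanwhile $B_k(t)=\mu_k+o(1)$, and for $j<k-1$ we have $B_j(t)\le\mu_{k-1}+b_t/\sqrt M-L^{3/2}/N$. So all but $O(L)$ of the remaining pulls go to arm $k-1$. ∎

**Lemma 4.** *Let $L^5\le\tau\le N$, and suppose that $Y\ge y_k(\tau)$ and $\mathcal E\le C_k(\tau)+1$. Then $\theta\ge n_k\ge\tau-O(L^2)$, and $-\xi_{j,1}=D_j+o(1)$ for $j<k$. Moreover,*
$$\mathcal E\ge C_k(\tau)+\frac{\rho^2}4+\kappa\frac{(n_k-\tau)_+}\tau-O(L^2/\tau).\tag{A5}$$

*Proof.* We first determine the structure of the trajectory. Since $\mathcal E=O(L)$, every $V_{i,m}$ is $O(\sqrt L)$. Let $\alpha_j=\max_m(-V_{j,m})_+$. Suppose that $i>j$ and $n_i>L^2$, and that arm $j$ has $m$ pulls when arm $i$ is last chosen. Then Eq. (2) gives
$$\alpha_j\ge-V_{j,m}\ge b_{n_i}+\sqrt m\,\big[\mu_j-\mu_i-O(\sqrt{L/n_i})\big].\tag{A6}$$

The bound on $Y$ forces $n_i\ge\kappa\tau$ for some $i\ge k$. If $k\ge3$, it also forces $n_i\ge\kappa N$ for some $i\ge k-1$. Since $b_{\kappa t}=b_t-O(1/b_t)$, Eq. (A6) yields $\alpha_j^2\ge D_j^2-O(1)$ for every $j<k$. But $\frac12\sum_j\alpha_j^2\le\mathcal E$, so
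$$\alpha_j=D_j+O(1/D_j)\quad(j<k),\qquad\alpha_k=O(1).\tag{A7}$$
By Eqs. (A6) and (A7), we have $n_l\le L^2$ for $l>k$. Hence $n_k\ge\kappa\tau$. Taking $(j,i)=(k-1,k)$ then gives $n_k=O(\tau)$.

Having $m\ge2$ raises the bound (A6) by a positive constant. So Eq. (A7) forces arm $k-1$ to have only one pull when arm $k$ is last chosen. For the arms $j<k-1$ there are two cases.

- *Case I: $D_{k-1}\ge G$, or $k=2$.* The same argument shows that these arms have one pull when arm $k$ is last chosen.
- *Case II: otherwise.* Then $\tau=o(N)$, so $n_{k-1}\ge\kappa N$. The argument with $i=k-1$ shows that these arms have one pull when arm $k-1$ is last chosen, which happens after the last pull of arm $k$.

In both cases $\theta\ge n_k$, and Eqs. (A6) and (A7) give $-\xi_{j,1}=D_j+o(1)$.

We now sharpen the energy bound. Put $d=(n_k-\tau)_+$. From
$$y_k(\tau)\le Y\le N\Delta_{k-1}+\delta_kn_k-\kappa\sum_{j<k-1}n_j+O(L^2)$$
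we get $n_k\ge\tau-O(L^2)$ and $\sum_{j<k-1}n_j=O(d+L^2)$. At the last choice of arm $k$, Eq. (2) gives $-\xi_{j,1}\ge g_j+H(n_k-1)-O(\rho/\sqrt\tau)$. Hence, for all $j<k$,
$$\tfrac12\xi_{j,1}^2\ge\tfrac12(g_j+H(\tau))^2+\kappa d/\tau-O\big(L^2/\tau+\rho\sqrt{L/\tau}\big).\tag{A8}$$

In Case II, arm $k-1$ is last chosen at a time $N-O(d+L^2)$, with a count $p\ge N-\tau-O(d+L^2)$. Also $V_{k-1,p}\le\rho$, because $\xi_{k-1,1}<0$. For $j<k-1$, Eq. (2) therefore gives
$$\tfrac12\xi_{j,1}^2\ge\tfrac12D_j^2-O\big((d+L^2)/N+\rho\sqrt{L/N}\big).$$
Since $\tau=o(N)$, the loss $O(d/N)$ is absorbed by the gain in Eq. (A8) for $j=k-1$.

Insert these bounds in Eq. (A1), and use $O(\rho\sqrt{L/\tau})\le\rho^2/4+O(L/\tau)$. This gives Eq. (A5). ∎

**Proof of Proposition 1(a).** For $r\le0$ and $r\ge N\Delta_K$, use Eq. (3) and the bounds $\Delta_2\le Y\le(N-1)\Delta_K$.

For other $r$, consider an admissible table with $Y\ge y_2(L^5)$. Take the largest $k$ with $Y\ge y_k(L^5)$, and put $\tau=\min\{N,(Y-N\Delta_{k-1})/\delta_k\}$. Lemma 4 implies $\mathcal E\ge C_k(\tau)-O(L^2/\tau)$. Apply Lemma 3 at $\tau-AL^2$, for a large constant $A$. Admissibility then gives $(r-y')^2-(r-Y)^2\ge2NL^2/\tau$, where $\ell:=Y-y'>0$. Equivalently,
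$$r-Y\ge\frac{NL^2}{\tau\ell}-\frac\ell2.\tag{A9}$$
Here $\ell=O(L^5)$ always, and $\ell=O(L^2)$ if $\tau<N$.

Now let $r$ lie between two consecutive zones, and suppose that an admissible table has $Y>r-1$. Equation (A9) first gives $Y\le r+O(L^5)$, so $\tau\le2N/L^4$. It then gives $r-Y\ge\kappa L^4$, a contradiction. Thus every admissible table has $Y\le r-1$. By Eqs. (3) and (A3), $NF'(r)\ge1/2$. ∎

**Proof of Proposition 1(b).** Let $r\in\mathcal A_k$ with $k\ge2$. Lemma 3 gives $F(r)\le C_k(\tau_r)+\tilde O(1/N)=O(L)$. So admissible tables satisfy $|Y-r|=O(\sqrt{NL})$.

For such a table, put $\tau=\min\{N,(Y-N\Delta_{k-1})/\delta_k\}$. Then $|C_k(\tau)-C_k(\tau_r)|=\tilde O(|Y-r|/N)=o(1)$, so Lemma 4 applies and yields
$$\frac{\rho^2}4+\kappa\frac{(n_k-\tau)_+}N+\frac{(Y-r)^2}{2N}\le\tilde O\Big(\frac{1+|Y-r|}N\Big).$$
Therefore every admissible table satisfies
$$|Y-r|=\tilde O(1),\qquad n_k=\tau_r+\tilde O(1),\qquad\rho=\tilde O(N^{-1/2}).\tag{A10}$$
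Admissible tables exist by Eq. (A3). Hence $F(r)\ge\mathcal E-L^2/N\ge C_k(\tau_r)-\tilde O(1/N)$. ∎

Equation (A10) also holds for $k=1$. Indeed, Eq. (A2) gives $Y=O(L)$ with probability at least $1/2$. Thus $F=\tilde O(1/N)$ on $\mathcal A_1$, and admissible tables have $\mathcal E=\tilde O(1/N)$.

## Appendix B: The Law of the Wake-up Time

Define
$$\mathcal G=\{\rho\le N^{-0.4}\}\cap\{|x_j-\mu_k+b_N|\le1\text{ for all }j<k\}.$$
The *reduced process* is UCB with the arms $j<k$ barred after their first pull. It agrees with the true process up to time $\theta$. Let $\lambda(t)=\max_{i\ge k}B_i(t)$ in the reduced process.

**Lemma 5.** *On $\mathcal G$, for $N/L^5\le t\le N$, the reduced process satisfies*
$$\lambda(t)-b_t=\mu_k+V_{k,t}/\sqrt t-H(t)+O\big(1/(tL)\big).\tag{B1}$$
*For $l>k$, the count $n=n_l(t)$ is of order $L$ and satisfies*
$$V_{l,n}\le v_l(n,t)+N^{-0.8},\qquad V_{l,n-1}\ge v_l(n-1,t)-N^{-0.8}.\tag{B2}$$
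*Conversely, if $n\asymp L$ satisfies both inequalities strictly with the signs of the margins reversed, then $n_l(t)=n$.*

*Proof.* By Eq. (A2), arm $k$ was last chosen before $t$ at a time $t'=t-O(L)$. Then $B_l(t')\le B_k(t')=\mu_k+o(1)$, which forces $n_l(t')\asymp L$.

From $t'$ to $t$, the index $B_l$ rises by $O(1/(tL))$ in each step where arm $l$ is not pulled. It falls by at least $\kappa/L$ when arm $l$ is pulled. The index $B_k$ changes by $O(\rho/t+\sqrt L\,t^{-3/2})$ per step. So no worse arm is pulled twice in this period, and $t-t'\le K$. It follows that $\lambda(t)=B_k(t)+O(1/(tL))$. Replacing $n_k(t)=t-O(L)$ by $t$ changes $B_k(t)$ by $o(1/(tL))$, which proves Eq. (B1).

The first inequality in Eq. (B2) follows from $B_l(t)\le\lambda(t)$. For the second, let $t''<t$ be the last time at which arm $l$ was chosen. Equation (A2) gives
$$V_{l,n-1}\ge\sqrt{n-1}\,\Big(\mu_k-\mu_l+\frac{b_{t''}-\rho}{\sqrt t}\Big)-b_{t''},$$
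and replacing $b_{t''}$ by $b_t$ only lowers the right side. The converse holds because $v_l(m,t)-V_{l,m}$ is strictly increasing for $m=O(L)$. ∎

By Eq. (B1), $\lambda(t)-b_t$ decreases by $(1+o(1))H'(t)\asymp1/(t\sqrt L)$ in each step after time $N/L^5$. At earlier times it is at least $\mu_k-b_{N/L^5}$. So it equals its running minimum for $t\ge N/(3L^4)$. On $\mathcal G$ and for such $t<N$, ignoring ties,
$$\theta>t\iff\max_{j<k}x_j<\lambda(t)-b_t.\tag{B3}$$

At a wake-up time $\theta\ge N/(2L^4)$, the arm $j$ with the largest first reward is chosen. From then on $B_j\ge\mu_j$, by the first inequality in Eq. (A4) applied to arm $j$. All other indices are at most $\mu_k+o(1)$ at time $\theta$, and they gain at most $b_N-b_\theta=o(1)$. Hence arm $j$ receives every remaining pull, and the trajectory has a type.

**Proof of Proposition 1(c).** By Lemma 4 and Eq. (A10), a table admissible for $r'$ lies in $\mathcal G$ and has $\theta\ge N/(2L^4)$. So it has a type, with $\theta=n_k+O(L)=\tau_r+\tilde O(1)$ and $|Y-r|=\tilde O(1)$. Equation (B2) at $t=\theta$, together with $\rho=\tilde O(N^{-1/2})$, gives Eq. (6). Now apply Eq. (A3). ∎

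**Proof of Proposition 2.** We bound the event in Eq. (8) from inside and outside by intersections of independent events. There is one event for each arm $l>k$, and one for the arms $1,\dots,k$. Since $h\ge c^2/(2S)$, factors $1+o(1)$ can be absorbed in $e^{o(h)}$.

*The worse arms.* Over $\mathcal W_r$, replacing $\theta$ by $\tau_r$ changes $v_l$ by $\tilde O(N^{-3/4})$. By Lemma 5, on $\mathcal G$ the condition $n_l(\theta)=n_l$ lies between the two events
$$\{V_{l,n_l}\le v_l(n_l,\tau_r)\pm N^{-0.7},\quad V_{l,n_l-1}\ge v_l(n_l-1,\tau_r)\mp N^{-0.7}\}.$$
Let $e_l=\max\{v_l(n_l-1,\tau_r),-v_l(n_l,\tau_r)\}$, so that $e_l\le N^{-0.45}$. The smaller of these two numbers is at most $-\kappa L^{-1/2}$.

The constraint belonging to the smaller number, and the restriction that $\mathcal G$ places on arm $l$, fail with probability $O(N^2e^{-N^{-0.8}/2\gamma})$. This is negligible compared with $\Phi(-2N^{-0.45}/\sqrt\gamma)$. The two bounds are therefore
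$$(1+o(1))\,\Phi\big(-(e_l\mp N^{-0.7})/\sqrt\gamma\big).$$
Since $(\log\Phi)'(-z)\le1+z_+$, the margin changes the logarithm by $O(N^{-1.15}/\gamma)=o(h)$. We may thus take $a_{\mathbf n}=\prod_{l>k}\Phi(-e_l/\sqrt\gamma)$.

*The remaining arms.* Put $t=N-w-1$ and $\eta=H'(t)$, and define
$$Z_i=\mu_k+V_{k,t}/\sqrt t-H(t)-x_i\qquad(i<k).$$
By Eqs. (B1) and (B3), arm $j$ wakes at time $t+1$ exactly when $Z_j=\min_iZ_i\in[0,\eta]$, up to errors $o(\eta)$ in the two endpoints. For $w=0$, the condition is $\min_iZ_i\ge0$, with the same error.

The vector $Z$ is Gaussian with covariance $\gamma(\mathrm{Id}+\mathbf 1\mathbf 1^\top/t)$. Its density is $(1+o(1))(2\pi\gamma)^{-(k-1)/2}e^{-Q_t(Z)/\gamma}$, where
$$Q_t(Z)=\frac12\sum_{i<k}\big(Z_i+g_i+H(t)\big)^2-\frac{\big[\sum_{i<k}(Z_i+g_i+H(t))\big]^2}{2(t+k-1)}.$$

The event $\mathcal G$ implies $|Z_i|\le2$ for all $i$. Conversely, condition on a value of $Z$ with all $|Z_i|\le1/2$. The interval sums entering $\rho$ then have means $\tilde O(N^{-1/2})$ and variances at most $\gamma$. So the restrictions that $\mathcal G$ places on arms $1,\dots,k$ hold with conditional probability $1-o(1)$.

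On the cube $|Z_i|\le2$, we have $\partial_iQ_t=(1+o(1))b_N$. Also $(k-1)b_N\eta/\gamma=(1+o(1))h$, and
$$\int_{0\le Z_j\le\eta,\ Z_i\ge Z_j}e^{-b_N\sum_iZ_i/\gamma}\,dZ=\Big(\frac\gamma{b_N}\Big)^{k-1}\frac{1-e^{-(k-1)b_N\eta/\gamma}}{k-1}.$$
The integral over the whole positive orthant is $(\gamma/b_N)^{k-1}$. The errors in the slopes and endpoints, and the truncation to the cube, change these integrals by a factor $e^{o(h)}$. This proves Eq. (8) with
$$q_w=(2\pi\gamma)^{-(k-1)/2}(\gamma/b_N)^{k-1}e^{-Q_t(0)/\gamma}.$$
Finally, $Q_t(0)-Q_{t-1}(0)=(1+o(1))(k-1)c^2/(2t)$, which gives the ratio $q_{w+1}/q_w$. ∎

## Appendix C: Proof of Theorem 3

Here $\gamma$ is fixed, so $W_k\ge N^{-O(1)}$. Let $k\ge2$ and $\Delta_{k-1}<x<\Delta_k$. Choose $\varepsilon>0$ small in terms of $x$ and $\mu$.

*Only the first rewards matter.* If $Y>xN$, some arm $i\ge k$ is chosen when its count is $p=\lceil2\varepsilon N\rceil$. We have $V_{i,p}\le L$ except with probability $o(W_k)$. By Eq. (2), each $j<k$ then has a count $m_j$ with
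$$-V_{j,m_j}\ge b_p+\sqrt{m_j}\,(\mu_j-\mu_i-N^{-1/3}).$$
Take a union bound over $i$ and $(m_j)$, using the independence of the arms. Since $b_N-b_p=O(1/b_N)$, the term with $i=k$ and all $m_j=1$ is $O(W_k)$. The inequality $\Phi(-a-d)\le e^{-ad}\Phi(-a)$, valid for $a,d\ge0$, shows that all other terms sum to $o(W_k)$.

Up to probability $o(W_k)$, the event $\{Y>xN\}$ is therefore contained in
$$E=\{x_j\le\mu_k-b_{\varepsilon N}\text{ for all }j<k\}.$$
On $E$, define $t_j$ by $x_j=\mu_k-b_{t_j}$, and let $t_*=\min_jt_j$. Gaussian tail asymptotics give, for fixed $u>0$,
$$\frac{\mathbb P(x_j\le\mu_k-b_{uN})}{\mathbb P(x_j\le\mu_k-b_N)}\to u^{-c^2/(2\gamma)}.$$
So $\mathbb P(E)=O(W_k)$. Given $E$, the variables $t_j/N$ converge to independent Pareto variables with a common law. For $u\ge\varepsilon$, it follows that
$$\mathbb P(E,\ t_*=t_j>uN)\sim\frac{W_k}{k-1}\,u^{-(k-1)c^2/(2\gamma)}.\tag{C1}$$

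*The dynamics on $E$.* The rest of the table is independent of the rewards $x_j$, $j<k$. Omit these first rewards from the partial sums. By the law of the iterated logarithm, with probability $1-o(1)$ all partial sums of length $m\le N$ are at most $L^{1/4}\sqrt m$ in absolute value. We work on this event, losing only $o(W_k)$.

For $t\le N^{1/4}$ and $j<k$, we have $B_j(t)\le\mu_k-\kappa\sqrt L<B_k(t)$. For $t\ge N^{1/4}$, we have $B_k(t)\ge\mu_k$. So there is no wake-up before $t_*$, and the worse arms receive only $O(L)$ pulls after time $N^{1/4}$. In particular, $B_k(t)=\mu_k+O(\sqrt{L/N})$ for $t\ge\varepsilon N$.

Let $j$ be the arm with $t_j=t_*$. If it has not woken by time $t_*+N^{2/3}$, its index exceeds $B_k$ from then on. Hence $\theta=\min(t_*,N)+O(N^{2/3})$. After the wake-up, $B_j\ge\mu_j$, as in Eq. (A4). Arm $k$ and the other better arms have indices at most $\mu_k+o(1)$. Therefore
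$$Y=N\Delta_j+(\Delta_k-\Delta_j)\min(t_*,N)+O(N^{2/3}).\tag{C2}$$
If $t_*\ge N$, there is no wake-up and $Y=N\Delta_k+O(N^{1/4})$.

*Conclusion.* Equations (C1) and (C2) give Eq. (13) with $Y$ in place of $R$. By Lemma 1, $|R-Y|\le N^{2/3}$ except with probability $o(W_k)$. The limit is continuous in $x$, so Eq. (13) holds for $R$ as well.

The same equations give
$$\mathbb P\big(|Y-N\Delta_k|\le N^{1/3}\big)\sim W_k,\qquad\mathbb P\big(N^{1/3}<|Y-N\Delta_k|\le N^{0.9}\big)=o(W_k).$$
Both statements also hold for $k=1$, where the argument above shows that $Y=O(N^{1/4})$ with probability $1-o(1)$. By Lemma 1,
$$\sqrt N\,f(N\Delta_k+z\sqrt N)=\mathbb E\,\varphi_\gamma\Big(z+\frac{N\Delta_k-Y}{\sqrt N}\Big).$$
Values with $|Y-N\Delta_k|>N^{0.9}$ contribute less than any negative power of $N$. This proves Eq. (14), and the same argument applies after differentiating in $z$. ∎
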